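# Accelerated Variance Reduction under Quasar-convexity: Regular Hessians Save a Factor $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Xu and Wilson (2023) minimize a $\gamma$-quasar-convex average of $n$ interpolating $L$-smooth functions. At high accuracy their method uses $\widetilde O(nR\sqrt{L/\epsilon}/\gamma)$ evaluations, as many as an accelerated full gradient method. We show that the regularity of the Hessians decides whether the factor $n$ can be reduced. If the components have uniformly continuous Hessians, a new first-order method needs $O(R\sqrt{nL/\epsilon}/\gamma)+o(\epsilon^{-1/2})$ evaluations, although no component need be quasar-convex. The remainder has order $\epsilon^{-1/3}$ for Lipschitz Hessians and $\epsilon^{-1/4}$ for nonlinear least squares. For randomized zero-respecting methods and small $\epsilon$, we prove that the leading term is optimal, and that the factor $n$ is unavoidable without a regularity assumption. We also treat strong quasar-convexity and sums without interpolation.

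## 1 Introduction

Momentum and variance reduction combine well on finite sums
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big].$$
For convex components they lower the leading cost from $nR\sqrt{L/\epsilon}$ to $R\sqrt{nL/\epsilon}$ (Allen-Zhu, 2017; Lan et al., 2019).

Fu et al. (2023) studied this problem when the average is only quasar-convex. Under smoothness, interpolation and compactness, their method QASVRG has complexity
$$\widetilde O\Big(n+\min\Big\{\frac{LR^2}{\gamma\epsilon},\frac{nR}{\gamma}\sqrt{\frac L\epsilon}\Big\}\Big),\qquad \widetilde O\Big(n+\min\Big\{\frac{\kappa}{\gamma^2},\frac{n\sqrt\kappa}{\gamma}\Big\}\Big)$$
in the general and strongly quasar-convex cases. Both accelerated terms keep the full factor $n$.

We make three contributions.

- *A faster method.* Our quasar-accelerated proximal variance reduction method (QAPVR) replaces $n$ by $\sqrt n$ in both accelerated terms when the Hessians are regular. It evaluates only gradients and needs no compactness assumption.
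- *A variance bound.* Interpolation forces the components to be nearly convex, on average, wherever $f$ is nearly optimal. We express this as a relaxed cocoercivity inequality.
- *Lower bounds.* The new leading term is optimal in $n,L,R,\gamma$ and $\epsilon$. Under smoothness and interpolation alone, $\Omega(nR\sqrt{L/\epsilon}/\gamma)$ evaluations are needed, so some extra hypothesis is necessary. For zero-respecting methods at high accuracy, this answers the question of Fu et al. on the optimality of QASVRG.

Section 2 gives background, Section 3 states the algorithms and results, and the appendices contain the proofs.

**Notation.** Norms are Euclidean, or the induced operator norms. We write $f^*=f(x^*)$, $\kappa=L/\mu$, $\log^+=\max\{\log,1\}$, $\hat n=n\log^+n$ and
$$D_f(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle .$$
The starting point lies within distance $R$ of $x^*$, and $\mathbb E_i$ averages over $i\in[n]$. A point $x$ is $\epsilon$-approximate if $f(x)-f^*\le\epsilon$. One evaluation returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. The constants in $O$, $\Omega$ and $\lesssim$ are absolute.

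## 2 Background

**Definition 2.1.** Let $\gamma\in(0,1]$ and $\mu\ge0$. A differentiable $f$ with minimizer $x^*$ belongs to $\mathcal Q_{\mu\gamma}$ if, for all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big).$$
It is called $\gamma$-quasar-convex if $\mu=0$, and strongly quasar-convex if $\mu>0$.

**Assumption 2.2 (Interpolation).** The point $x^*$ minimizes every $f_i$.

### 2.1 Examples

Realizable least squares problems, with $f_i=\frac12\|r_i\|^2$ and $r_i(x^*)=0$, satisfy interpolation. Generalized linear models and noiseless linear dynamical systems (Hardt et al., 2018) have this form, although the latter are quasar-convex only on restricted domains.

The components need not be quasar-convex. Put $t_j=\langle a_j,x-x^*\rangle$ and take the components $t_j^2/2$ and $\sin^2t_j$. Those of the second kind have non-optimal critical points. Still, the average is $\frac13$-quasar-convex, because $t^2+t\sin2t\ge t^2/2\ge\frac13(t^2/2+\sin^2t)$.

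### 2.2 Prior Full Gradient Methods

Hinder et al. (2020) accelerate quasar-convex minimization by a line search and prove a nearly matching deterministic lower bound. Wang and Wibisono (2023) replace the search by the random coupling of Even et al. (2021). Martínez-Rubio (2025) handles constraints by accelerating on the Moreau envelope, which inherits quasar-convexity. We use both random coupling and the envelope.

### 2.3 Prior Stochastic Methods

Under interpolation, SGD needs $O(LR^2/(\gamma^2\epsilon))$ evaluations (Gower et al., 2021). Gbaguidi and Hermant (2026) extend random coupling to stochastic zeroth-order oracles. Kuruzov et al. (2026) extend it to networks and add restarted variance reduction under quadratic growth. Saad et al. (2025) prove lower bounds for oracles of bounded variance. We know of no published bound that reduces the factor $n$ in the accelerated term when only the average is quasar-convex.

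For a *convex* average of non-convex components, the factor $n^{3/4}$ is attainable (Allen-Zhu, 2018), and it is optimal under mean-square smoothness (Zhou and Gu, 2019).

| Result | Assumptions besides $f\in\mathcal Q_{0\gamma}$ | Coefficient of $R\sqrt{L/\epsilon}/\gamma$ |
|---|---|---|
| Hinder et al. | smooth $f$ | $\widetilde O(n)$ |
| Fu et al. | smooth $f_i$, interpolation, compactness | $\widetilde O(n)$ |
| Theorem 3.6 | smooth $f_i$, interpolation | $\Omega(n)$ |
| Corollary 3.3, Theorem 3.5 | smooth $f_i$, interpolation, Lipschitz $\nabla^2f_i$ | $\Theta(\sqrt n)$ |
| Corollary 3.4, Theorem 3.5 | mean-square smoothness, Lipschitz $\nabla^2f$ | $\widetilde\Theta(n^{3/4})$ |

*Table 1. Complexity as $\epsilon\to0$. Lower bounds are for zero-respecting methods.*

### 2.4 Motivation

Fu et al. bound the variance of the SVRG estimator by optimality gaps. That bound does not vanish as the iterate approaches the anchor. For convex components, cocoercivity gives a bound that does. We use the following relaxation of cocoercivity.

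**Assumption 2.3 (Relaxed cocoercivity).** There are $\mathcal L>0$ and $\ell(s)=\ell_0+\rho s^\nu$, with $\ell_0,\rho\ge0$ and $\nu\in[\frac13,\frac12]$, such that $f$ is $\mathcal L$-smooth and, for all $w,y$,
$$\frac1{\mathcal L}\,\mathbb E_i\|\nabla f_i(w)-\nabla f_i(y)\|^2\le D_f(w,y)+\ell\big(f(y)-f^*\big)\|w-y\|^2 .$$

When the gap is about $s$, this makes proximal steps with parameter about $1/\ell(s)$ tractable. Such steps can be much longer than $1/L$.

## 3 Algorithms

### 3.1 Quasar-accelerated Algorithms

QAPVR is an accelerated proximal point method, like Catalyst (Lin et al., 2015). It removes the bias of the inner solver by multilevel sampling, following Asi et al. (2021) and Carmon et al. (2022). The inner solver is a variant of accelerated SVRG (Allen-Zhu, 2017; Lan et al., 2019).

Put $\bar A=15R^2/\epsilon$. Let $\bar\lambda=\bar A$ if $\mu=0$, and $\bar\lambda=1/(2\gamma\mu)$ otherwise. With the convention $1/0=\infty$, define the following functions of $A>0$:
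$$\Delta=\frac{5R^2}A,\quad \lambda=\min\Big\{\bar\lambda,\frac1{64\,\ell(2\Delta)}\Big\},\quad B=\frac{1+\mu A}2,\quad a=\frac{\max\{\sqrt{\lambda AB},\lambda B\}}{18}.$$
The function $\lambda(A)$ is nondecreasing, while $\lambda(A)/A$ decreases continuously from $\infty$ to $0$. Let $A_0$ be the largest $A\le1/\mu$ with $A\le\lambda(A)$. Set $A_{k+1}=A_k+\gamma a_k$, where the subscript $k$ means evaluation at $A_k$. Let $t$ be the first index with $A_t\ge\bar A$.

**Algorithm 1 (QAPVR).** Start from $y_0=z_0$. For $k=0,\dots,t-1$:

1. *Coupling step.* Draw $U$ uniformly from $[0,1]$. With $\vartheta_k=a_kB_k/(A_kB_{k+1})$, set $x_{k+1}=z_k+U^{\vartheta_k}(y_k-z_k)$.
2. *Gradient estimate.* Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$. Set $u_0=x_{k+1}$ and $u_j=\operatorname{Prox}(x_{k+1},\lambda_k,\Delta_k;u_{j-1})$ for $1\le j\le J$. Put $\nabla_k=2^J(u_{J-1}-u_J)/\lambda_k$.
3. *Mirror step.* Set $z_{k+1}=\big(B_kz_k+(B_{k+1}-B_k)x_{k+1}-a_k\nabla_k\big)/B_{k+1}$.
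4. *Gradient step.* Set $y_{k+1}=x_{k+1}-\lambda_k\nabla_k/9$.

Return $\operatorname{Prox}(y_t,\lambda_t,\Delta_t;y_t)$.

**Algorithm 2 ($\operatorname{Prox}(x,\lambda,\Delta;u)$).** Let $H=\mathcal L+1/\lambda$, and let $\mathcal B$ be the closed ball of radius $\sqrt{2\lambda\Delta}$ about $x$. An *epoch* with parameter $\theta$ acts on a pair $(w,z)$. It computes $\nabla f(w)$ and repeats the following step $n$ times, each with a fresh uniform index $i$:
$$y=(1-\theta)w+\theta z,\qquad v=\nabla f_i(y)-\nabla f_i(w)+\nabla f(w)+\frac{y-x}\lambda,\qquad z\leftarrow\Pi_{\mathcal B}\Big(z-\frac v{4H\theta}\Big).$$
After each step it records $(1-\theta)w+\theta z$. At its end it replaces $w$ by a uniformly chosen recorded point.

1. Set $w=u$. Run $\lceil\log_{3/2}n\rceil$ epochs with $\theta=\frac12$, resetting $z=u$ before each.
2. Reset $z=u$. Run $S=\lceil64\sqrt{\lambda H/n}\rceil$ epochs with $\theta_s=4/(s+8)$ for $s=0,\dots,S-1$.
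3. Return $w$.

### 3.2 Convergence Analysis

We attach a function $\omega$ to each of five conditions on an $L$-smooth function.

| | Condition | $\omega(s)$ |
|---|---|---|
| (a) | none | $L/2$ |
| (b) | the Hessian changes by at most $\eta$ over distances at most $r$ | $\eta+3\sqrt{Ls}/r$ |
| (c) | the Hessian is $L_2$-Lipschitz | $\frac43(L_2^2s)^{1/3}$ |
| (d) | the third derivative is $L_3$-Lipschitz | $\sqrt{L_3s/6}$ |
| (e) | it is half the squared norm of a map that vanishes at $x^*$ and has a $\beta$-Lipschitz Jacobian | $\beta\sqrt{s/2}$ |

**Proposition 3.1 (Variance bound).** Fix one of the conditions (a)–(e).

1. Suppose Assumption 2.2 holds, and every $f_i$ is $L$-smooth and satisfies the condition. Then Assumption 2.3 holds with $\mathcal L=8L$ and $\ell=2\omega$.
2. Suppose $\mathbb E_i\|\nabla f_i(w)-\nabla f_i(y)\|^2\le L^2\|w-y\|^2$ for all $w,y$ (mean-square smoothness), and $f$ satisfies the condition. Then Assumption 2.3 holds with any $\mathcal L\ge L$ and $\ell=\omega+L^2/\mathcal L$.

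**Theorem 3.2 (QAPVR).** Let $f\in\mathcal Q_{\mu\gamma}$ satisfy Assumption 2.3. The output of Algorithm 1 is $\epsilon$-approximate with probability at least $2/3$. If $\mu=0$, the expected number of evaluations is
$$O\Big(\hat n+\frac R\gamma\sqrt{\frac{n\mathcal L}\epsilon}+\frac{\hat nR}\gamma\sqrt{\frac{\ell(\epsilon)}\epsilon}\Big).$$
If $\mu>0$, it is
$$O\Big(\Big(\hat n+\frac{\sqrt{n\mathcal L}+\hat n\sqrt{\ell_0}}{\gamma\sqrt\mu}\Big)\log^+\frac{\mu R^2}\epsilon+\frac{\hat n}\gamma\sqrt{\frac{\rho(\mu R^2)^\nu}\mu}\Big).$$

The best point among $y_0$ and $m$ independent outputs fails with probability at most $3^{-m}$, and its expected gap is at most $\epsilon+3^{-m}\mathcal LR^2/2$. A guarantee in expectation, as in Fu et al., therefore costs one logarithmic factor.

**Corollary 3.3.** Let $f\in\mathcal Q_{\mu\gamma}$ have $L$-smooth components satisfying Assumption 2.2. Under (c), the complexities for $\mu=0$ and $\mu>0$ are
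$$O\Big(\hat n+\frac R\gamma\sqrt{\frac{nL}\epsilon}+\frac{\hat n}\gamma\Big(\frac{L_2R^3}\epsilon\Big)^{1/3}\Big),\qquad O\Big(\Big(\hat n+\frac{\sqrt{n\kappa}}\gamma\Big)\log^+\frac{\mu R^2}\epsilon+\frac{\hat n}\gamma\Big(\frac{L_2R}\mu\Big)^{1/3}\Big).$$
Under (d), the cube roots become $(L_3R^4/\epsilon)^{1/4}$ and $(L_3R^2/\mu)^{1/4}$. The same holds under (e) with $\beta^2$ in place of $L_3$. If the Hessians are only uniformly continuous, the complexity for $\mu=0$ is $O(R\sqrt{nL/\epsilon}/\gamma)+o(\epsilon^{-1/2})$.

For least squares, the $\sqrt n$ term dominates the $\epsilon^{-1/4}$ term once $\epsilon\le L^2/(\beta^2n^2(\log^+n)^4)$. For comparison, the accelerated branch of QASVRG begins at $\epsilon=LR^2/n^2$.

**Corollary 3.4.** Let $f\in\mathcal Q_{0\gamma}$ be mean-square $L$-smooth, with $\nabla^2f$ uniformly continuous. Without interpolation, the complexity is $O(n^{3/4}R\sqrt{L\log^+n/\epsilon}/\gamma)+o(\epsilon^{-1/2})$.

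**Proof Sketch.** The Moreau envelope is quasar-convex for every proximal parameter, so random coupling accelerates on it. Where the envelope is small, Assumption 2.3 lets Algorithm 2 find the global proximal point. The Lyapunov function is a nonnegative supermartingale, and a maximal inequality keeps all coupling points in that region.

### 3.3 Lower Bounds

A method is *zero-respecting* (Carmon et al., 2020) if it starts at $0$ and its queries and output are supported on revealed coordinates. A coordinate is *revealed* once some returned gradient is nonzero there. The method may be randomized and adaptive. SGD, QASVRG in the Euclidean setting, and QAPVR all belong to this class. Below, $c>0$ is an absolute constant and the dimension may depend on all parameters.

**Theorem 3.5.** Fix $n,\gamma$ and $L,L_2,L_3,R>0$. For all sufficiently small $\epsilon$ there is an $f\in\mathcal Q_{0\gamma}$ whose components are $L$-smooth and satisfy Assumption 2.2, (c) and (d), and on which no zero-respecting method finds an $\epsilon$-approximate point within $cR\sqrt{nL/\epsilon}/\gamma$ evaluations. With mean-square $L$-smoothness in place of componentwise smoothness, the bound is $cn^{3/4}R\sqrt{L/\epsilon}/\gamma$.

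**Theorem 3.6.** Fix $n,\gamma$ and $L,R>0$, and let $\epsilon$ be sufficiently small. Consider a zero-respecting method making at most $cnR\sqrt{L/\epsilon}/\gamma$ evaluations. There is an $f\in\mathcal Q_{0\gamma}$, with $L$-smooth components satisfying Assumption 2.2, on which its output is $\epsilon$-approximate with probability at most $1/4$.

By Markov's inequality, both theorems also bound the expected cost of methods that succeed with probability $2/3$. Theorem 3.6 is tight: apply Theorem 3.2 to $f$ as a single component, under (a). It also holds at $\gamma=1$, so it separates star-convex averages from convex ones.

## 4 Discussion

Among zero-respecting methods, the high-accuracy complexity of interpolating quasar-convex sums has coefficient $n$ under smoothness alone, and $\sqrt n$ under any fixed Lipschitz bound on the Hessians.

Several questions remain. We have not shown that the lower-order terms or the bounds for $\mu>0$ are optimal. Our proof of Theorem 3.6 needs $\epsilon$ exponentially small in a power of $n$. A polynomial threshold would be of interest, as would lower bounds for unrestricted randomized methods. Finally, QAPVR needs the problem constants as input, and we have neither optimized its numerical constants nor tested it experimentally.

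## A Helpful Lemmas

In the proofs we normalize $f^*=0$. The algorithms do not use this value. We often use that a nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$.

It is classical that nonnegativity limits negative curvature (Fefferman and Phong, 1978; Nesterov and Polyak, 2006). We need a version that holds at every distance.

**Lemma A.1.** Let $\phi\ge0$ be $L$-smooth and satisfy one of (a)–(e). Then, for all $w,y$,
$$D_\phi(w,y)\ge-\omega(\phi(y))\|w-y\|^2 .$$

*Proof.* Restrict $\phi$ to a unit-speed line through $y$ and call the restriction $h$. Put $s=h(0)$ and $D(t)=h(t)-s-h'(0)t$. If $s=0$, then $h'(0)=0$ and $D\ge0$. So assume $s>0$. Nonnegativity gives
$$D(t)\ge-s-|h'(0)||t|.\tag{1}$$

(a) This follows from smoothness.

(b) From $0\le h(r)+h(-r)\le2s+(h''(0)+\eta)r^2$ we get, for $|t|\le r$,
$$D(t)\ge\tfrac12(h''(0)-\eta)t^2\ge-(\eta+s/r^2)t^2 .$$
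For $|t|>r$, inequality (1) gives $D(t)\ge-(s/r^2+\sqrt{2Ls}/r)t^2$. If $s/r^2\le L/2$, then $s/r^2\le\sqrt{Ls/2}/r$ and the claim follows. Otherwise $\omega(s)\ge L/2$ and (a) applies.

(c) Let $r=(s/L_2)^{1/3}$, so that $\omega(s)=\frac43L_2r$. By (1) we may assume $L_2rt^2<s+|h'(0)||t|$, which implies $|t|\le r+|h'(0)|/(L_2r)$. Taylor expansion of $h(\pm r)\ge0$ gives $h''(0)/2\ge|h'(0)|/r-\frac76L_2r$. Hence
$$D(t)\ge\Big(\frac{h''(0)}2-\frac{L_2|t|}6\Big)t^2\ge-\frac43L_2r\,t^2 .$$

(d) By adding a positive constant and letting it tend to zero, we may assume $h>0$. Fix $t_0$. Let $P(\tau)$ be the cubic Taylor polynomial of $h(t_0+\tau)$ plus $L_3\tau^4/24$. Then $P(\tau)\ge h(t_0+\tau)>0$, so $P=|q|^2$ for a complex quadratic $q$ with leading coefficient $\sqrt{L_3/24}$.

The inequality $|q(\tau)|\ge\operatorname{Re}\big(q(\tau)\overline{q(0)}\big)/|q(0)|$ is an equality at $\tau=0$. Therefore
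$$(\sqrt h)''(t_0)=|q|''(0)\ge-|q''|=-\sqrt{L_3/6}.$$
Integrating twice,
$$h(t)-s\ge2\sqrt s\big(\sqrt{h(t)}-\sqrt s\big)\ge h'(0)t-\sqrt{L_3s/6}\;t^2 .$$

(e) Write $\phi=\frac12\|r\|^2$. Then
$$\phi(w)-\phi(y)\ge\langle r(y),r(w)-r(y)\rangle\ge\langle\nabla\phi(y),w-y\rangle-\tfrac\beta2\|r(y)\|\|w-y\|^2,$$
and $\|r(y)\|=\sqrt{2s}$. ∎

Define the Moreau envelope
$$F_\lambda(x)=\min_w\Big\{f(w)+\frac{\|w-x\|^2}{2\lambda}\Big\}.$$
Let $p=p(x)$ be the lexicographically first minimizer, and put $G=G(x)=(x-p)/\lambda=\nabla f(p)$. Then $F_\lambda(x)=f(p)+\lambda\|G\|^2/2$, and $F_\lambda$ is nonincreasing in $\lambda$. The next lemma does not need the minimizer to be unique.

**Lemma A.2.** Let $f\in\mathcal Q_{\mu\gamma}$ and $\gamma\mu\lambda\le\frac12$. For all $x,x'$,
$$F_\lambda(x')\le F_\lambda(x)+\langle G,x'-x\rangle+\frac{\|x'-x\|^2}{2\lambda},\tag{2}$$
$$\langle G,x-x^*\rangle\ge\gamma F_\lambda(x)+\frac{\gamma\mu}4\|x-x^*\|^2+\frac\lambda4\|G\|^2.\tag{3}$$
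If $x=z+U^\vartheta(y-z)$, with $U$ uniform on $[0,1]$ and $\vartheta>0$, then
$$\mathbb E\big[F_\lambda(x)+\vartheta\langle G(x),x-z\rangle\big]=F_\lambda(y).\tag{4}$$

*Proof.* For (2), use $p(x)$ as a candidate in the definition of $F_\lambda(x')$.

Quasar-convexity at $p$ gives
$$\langle G,x-x^*\rangle=\langle\nabla f(p),p-x^*\rangle+\lambda\|G\|^2\ge\gamma F_\lambda(x)+\tfrac{\gamma\mu}2\|p-x^*\|^2+\tfrac\lambda2\|G\|^2 .$$
Now (3) follows from $\|x-x^*\|^2\le2\|p-x^*\|^2+2\lambda^2\|G\|^2$.

The function $F_\lambda-\|\cdot\|^2/(2\lambda)$ is finite and concave. So $\varphi(\tau)=F_\lambda(z+\tau(y-z))$ is Lipschitz on $[0,1]$. By (2), $\varphi'=\langle G,y-z\rangle$ wherever the derivative exists. The variable $\tau=U^\vartheta$ has distribution function $\tau^{1/\vartheta}$. Integration by parts gives
$$\varphi(1)-\mathbb E\varphi(\tau)=\int_0^1\varphi'(\tau)\tau^{1/\vartheta}\,d\tau=\vartheta\,\mathbb E[\tau\varphi'(\tau)],$$
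which is (4). ∎

## B Proof of Proposition 3.1

For part 1 we add a quadratic to each component, as in Allen-Zhu and Yuan (2016), but with a coefficient that depends on the point. Fix $y$ and put $\omega_i=\min\{L/2,\omega(f_i(y)-f_i(x^*))\}$. By interpolation and Lemma A.1, the function $\psi(w)=D_{f_i}(w,y)+\omega_i\|w-y\|^2$ is nonnegative. It is also $2L$-smooth. Thus
$$\|\nabla f_i(w)-\nabla f_i(y)\|^2\le2\|\nabla\psi(w)\|^2+8\omega_i^2\|w-y\|^2\le8L\big(D_{f_i}(w,y)+2\omega_i\|w-y\|^2\big).$$
Average over $i$. Since $\omega$ is concave, $\mathbb E_i\omega_i\le\omega(f(y)-f^*)$.

For part 2, $f$ is $L$-smooth by Jensen's inequality. Apply Lemma A.1 to $f-f^*$ and add the mean-square bound divided by $\mathcal L$. ∎

## C Proofs of Convergence Rates

### C.1 The inner solver

**Lemma C.1.** Suppose Assumption 2.3 holds, $F_\lambda(x)\le\Delta$ and $\lambda\ell(2\Delta)\le\frac1{64}$. Put
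$$e(w)=f(w)+\frac{\|w-x\|^2}{2\lambda}-F_\lambda(x).$$
For $u\in\mathcal B$, the output $w$ of Algorithm 2 satisfies
$$\mathbb Ee(w)\le\frac{\|u-p\|^2}{16\lambda},\qquad\mathbb E\|w-p\|^2\le\frac{\|u-p\|^2}4 .$$

*Proof.* The function $e$ is nonnegative and $H$-smooth, with $e(p)=0$. The point $p$ and all iterates lie in $\mathcal B$.

If $f(y)>2\Delta$, then $e(y)\ge f(y)/2$ and $\ell(f(y))\le\ell(2\Delta)f(y)/(2\Delta)$. So $\ell(f(y))\le(1+e(y)/\Delta)/(64\lambda)$ for every $y$. Write $V(w,y)=\mathbb E_i\|\nabla f_i(w)-\nabla f_i(y)\|^2$. Assumption 2.3 gives
$$D_e(w,y)\ge\frac{V(w,y)}H+\frac{\|w-y\|^2}{4\lambda}-\frac{e(y)\|w-y\|^2}{64\lambda\Delta}.\tag{5}$$
At $y=p$ this yields $\|w-p\|^2\le4\lambda e(w)$. It therefore suffices to prove the first bound.

*One step.* Let $z^+$ be the updated $z$ and put $d=\theta(z^+-z)$. The recorded point is $w^+=y+d$. The error $\xi=v-\nabla e(y)$ is centered, with $\mathbb E\|\xi\|^2\le V(w,y)$. Smoothness and Young's inequality give
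$$e(w^+)\le e(y)+\langle v,d\rangle+\frac{\|\xi\|^2}{2H}+H\|d\|^2 .$$
Optimality of the projection gives
$$\langle v,d\rangle\le\theta\langle v,p-z\rangle+2H\theta^2\big(\|z-p\|^2-\|z^+-p\|^2\big)-2H\|d\|^2 .$$
We have $\theta(p-z)=\theta(p-y)+(1-\theta)(w-y)$. Also $\|p-y\|^2\le8\lambda\Delta$, $\|w-y\|^2\le8\theta^2\lambda\Delta$ and $\theta\le\frac12$. So (5) gives
$$\begin{aligned}e(y)+\theta\langle\nabla e(y),p-z\rangle&=(1-\theta)e(w)-\theta D_e(p,y)-(1-\theta)D_e(w,y)\\&\le(1-\theta)e(w)-\frac{V(w,y)}{2H}+\frac\theta4e(y).\end{aligned}$$
Finally, $e(y)\le2e(w^+)+H\|d\|^2$, by smoothness and $\|\nabla e\|^2\le2He$. Combining these four inequalities,
$$(1-\tfrac\theta2)\,\mathbb Ee(w^+)\le(1-\theta)e(w)+2H\theta^2\big(\|z-p\|^2-\mathbb E\|z^+-p\|^2\big).$$

*Epochs.* Put $q=1/\theta$ and average over the $n$ steps. An epoch taking $(w,z)$ to $(w',z')$ satisfies
$$(q^2-\tfrac q2)\,\mathbb Ee(w')+\tfrac{2H}n\mathbb E\|z'-p\|^2\le(q^2-q)e(w)+\tfrac{2H}n\|z-p\|^2.\tag{6}$$

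Let $D=\|u-p\|^2$. In the first phase, (6) implies $3\,\mathbb Ee(w')\le2e(w)+2HD/n$. Since $e(u)\le HD/2$, this phase ends with $\mathbb Ee(w)\le3HD/n$.

In the second phase $q_s=2+s/4$, so $q_{s+1}^2-q_{s+1}\le q_s^2-q_s/2$ and (6) telescopes. The last coefficient is at least $S^2/32$. Hence $\mathbb Ee(w)\le256HD/(nS^2)\le D/(16\lambda)$. ∎

Now suppose $F_{\lambda_k}(x_{k+1})\le\Delta_k$ in Algorithm 1, and condition on the history through the coupling step. Extend $(u_j)$ to an infinite sequence independent of $J$. Lemma C.1 gives $\mathbb E\|u_j-p\|^2\le4^{-j}\lambda_k^2\|G\|^2$. Therefore
$$\mathbb E\nabla_k=\sum_{j\ge1}\frac{\mathbb E(u_{j-1}-u_j)}{\lambda_k}=G,\qquad\mathbb E\|\nabla_k\|^2\le\sum_{j\ge1}2^j(3\cdot2^{-j})^2\|G\|^2=9\|G\|^2.\tag{7}$$

### C.2 Accuracy in Theorem 3.2

Consider an auxiliary run that sets $\nabla_k=G(x_{k+1})$ whenever $F_{\lambda_k}(x_{k+1})>\Delta_k$, and otherwise follows Algorithm 1. In this run (7) always holds. Define
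$$E_k=A_kF_{\lambda_k}(y_k)+\frac{B_k}2\|z_k-x^*\|^2 .$$
Since $F_{\lambda_0}(y_0)\le R^2/(2\lambda_0)$, $A_0\le\lambda_0$ and $B_0\le1$, we have $E_0\le R^2$.

Write $x=x_{k+1}$ and $F=F_{\lambda_k}$. Let $\mathbb E'$ be expectation given the history through the coupling step, and put
$$\widetilde E_k=A_{k+1}\Big(F(x)-\frac{\lambda_k}{18}\|G\|^2\Big)+\frac{B_{k+1}}2\,\mathbb E'\|z_{k+1}-x^*\|^2 .$$
By (2), (7) and $\lambda_{k+1}\ge\lambda_k$, we have $\mathbb E'E_{k+1}\le\widetilde E_k$. Since $\lambda_k\|G\|^2\le2F(x)$, we also have $\widetilde E_k\ge\frac89A_kF(x)$.

Expand the mirror step, using (7), convexity of the squared norm and $B_{k+1}-B_k=\gamma\mu a_k/2$:
$$\begin{aligned}\frac{B_{k+1}}2\,\mathbb E'\|z_{k+1}-x^*\|^2\le{}&\frac{B_k}2\|z_k-x^*\|^2+\frac{\gamma\mu a_k}4\|x-x^*\|^2-a_k\langle G,x-x^*\rangle\\&+A_k\vartheta_k\langle G,x-z_k\rangle+\frac{9a_k^2}{2B_k}\|G\|^2.\end{aligned}$$
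Inserting (3) gives
$$\widetilde E_k\le A_k\big(F(x)+\vartheta_k\langle G,x-z_k\rangle\big)+\frac{B_k}2\|z_k-x^*\|^2+\Big(\frac{9a_k^2}{2B_k}-\frac{\lambda_kA_k}{18}-\frac{\lambda_ka_k}4\Big)\|G\|^2 .$$
The last bracket is nonpositive for either branch of the maximum defining $a_k$. By (4), averaging over $U$ bounds the right side by $E_k$.

Thus $E_0,\widetilde E_0,E_1,\widetilde E_1,\dots$ is a nonnegative supermartingale. By the maximal inequality, it stays below $4R^2$ with probability at least $3/4$. On this event $F_{\lambda_k}(x_{k+1})\le\Delta_k$ for all $k$, so the auxiliary and actual runs coincide. Also $F_{\lambda_t}(y_t)\le\Delta_t\le\epsilon/3$.

In the final call, Lemma C.1 gives $\mathbb Ee(w)\le\Delta_t/8$. So with conditional probability at least $15/16$,
$$f(w)\le\Delta_t+e(w)\le3\Delta_t\le\epsilon .$$
Since $\frac34\cdot\frac{15}{16}>\frac23$, the accuracy claim follows. ∎

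## D Proofs of Complexity

### D.1 Cost in Theorem 3.2

A call to Algorithm 2 costs $O(\hat n+\sqrt{n\mathcal L\lambda})$, and $\mathbb EJ=2$. The expected total cost is therefore
$$O\Big(\hat n(t+1)+\sqrt{n\mathcal L}\sum_{k\le t}\sqrt{\lambda_k}\Big).\tag{8}$$

For $A\ge A_0$, either $\lambda\le A$ or $A\ge1/\mu$. In both cases $\gamma\lambda\le A$. Hence $\gamma\lambda B\le A$ and $\gamma a\le A$.

Group the indices $k<t$ by the interval $[A,2A)$ containing $A_k$, where $A=2^jA_0<\bar A$. Evaluate the parameters at $A$. Within a group $\lambda_k\le2\lambda$, and the size of the group is at most
$$1+\frac A{\gamma a}\lesssim\frac1\gamma\min\Big\{\sqrt{\frac A{\lambda B}},\frac A{\lambda B}\Big\}.\tag{9}$$

Put $m(A)=\min\{A,1/\mu\}^{1/2}$. A group contributes $O(m(A)/\gamma)$ to the sum in (8). Including the term $k=t$, that sum is $O(\sqrt{\bar A}/\gamma)$ if $\mu=0$, and $O(\log^+(\mu\bar A)/(\gamma\sqrt\mu))$ otherwise.

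It remains to bound $t$. Groups with $\lambda=\bar\lambda$ occur only if $\mu>0$ and $A\ge1/(2\mu)$. There are $O(\log^+(\mu\bar A))$ of them, each of size $O(1)$ by (9). Every other group has size
$$O\Big(\frac{m(A)}\gamma\Big(\sqrt{\ell_0}+\sqrt\rho\,(R^2/A)^{\nu/2}\Big)\Big).$$
For $\mu=0$ these sizes sum geometrically to $O(R\sqrt{\ell(\epsilon)/\epsilon}/\gamma)$. For $\mu>0$ the terms with $\ell_0$ sum to $O(\sqrt{\ell_0/\mu}\,\log^+(\mu\bar A)/\gamma)$. The terms with $\rho$ decay geometrically on both sides of $A=1/\mu$, and sum to $O(\sqrt{\rho(\mu R^2)^\nu/\mu}/\gamma)$. Substitution in (8) completes the proof. ∎

### D.2 Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, insert part 1 of Proposition 3.1 into Theorem 3.2. For uniformly continuous Hessians, use (b) with $\eta=nL/\hat n^2$. For Corollary 3.4, use part 2 with $\mathcal L=L\sqrt n\log^+n$, and (b) with $\eta=L^2/\mathcal L$. ∎

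## E Proofs of Lower Bounds

Notation in each subsection is local.

### E.1 Proof of Theorem 3.5

We take a direct sum, as in Zhou and Gu (2019), of a variant of the chain of Hinder et al. (2020).

Fix a smooth $w:\mathbb R\to[0,1]$ with $w(1)=0$ and $w=1$ outside $I=(\frac12,\frac32)$. Let $\phi(u)=\int_0^usw(s)\,ds\ge0$. For an integer $T\ge1/\gamma$, set $\sigma=(18\gamma T)^{-2}$, $u_0=0$ and
$$h(u)=\frac12\sum_{j=1}^T(u_j-u_{j-1})^2+\sigma\sum_{j=1}^T\phi(u_j).$$

Put $Z=\langle\nabla h(u),u\rangle$. Outside $I$ we have $\phi(s)\le s\phi'(s)/2$. Inside $I$ we have $\phi\le\frac98$ and $s\phi'(s)\ge0$. So $h\le Z/2$ if no coordinate lies in $I$, and $h\le Z/2+\frac98\sigma T$ always.

If some coordinate lies in $I$, let $j$ be the first index with $u_j>\frac12$. With $d_l=u_l-u_{l-1}$,
$$\tfrac14\le u_j^2=\sum_{l\le j}(d_l^2+2d_lu_{l-1})\le(1+\sigma^{-1/2})\sum_{l\le j}d_l^2+\sigma^{1/2}\sum_{l<j}u_l^2\le2\sigma^{-1/2}Z .$$
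Hence $h\le(\frac12+9T\sqrt\sigma)Z\le Z/\gamma$. So $h$ is $\gamma$-quasar-convex about $0$. It is also $C$-smooth for an absolute constant $C$.

Split $x$ into $n$ blocks $x^{(i)}\in\mathbb R^T$. Put $r=R/\sqrt{nT}$ and
$$f_i(x)=\frac{Lr^2}C\,h\big(\mathbf 1-x^{(i)}/r\big).$$
These functions are $L$-smooth and $\gamma$-quasar-convex about the common minimizer $r\mathbf 1$, which has norm $R$.

Since $\phi'(1)=0$, an evaluation extends the revealed prefix of one block by at most one coordinate. After $nT/2$ evaluations, at least half of the output coordinates are zero. As $\phi(1)\ge\frac18$, the gap is at least $LR^2\sigma/(16Cn)$. This exceeds $\epsilon$ for $T=\lfloor c'R\sqrt{L/(n\epsilon)}/\gamma\rfloor$ with a small absolute $c'$.

The second and third derivatives of $f_i$ have Lipschitz constants $O(L\sigma/r)$ and $O(L\sigma/r^2)$. These vanish like $\epsilon^{3/4}$ and $\epsilon^{1/2}$, so (c) and (d) hold for small $\epsilon$.

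For the last claim, replace $L$ by $\sqrt nL$. The blocks are disjoint, so the sum is then mean-square $L$-smooth. ∎

### E.2 Proof of Theorem 3.6

The instance can be solved by traversing a chain of more than $nM$ coordinates, or by revealing half of $M$ further coordinates. The chain drives a scalar clock. Sawtooth terms in the further coordinates restore the height lost as the clock advances, so the long chain does not harm quasar-convexity. The clock points to one such coordinate at a time, and only one component can reveal it.

The minima with offsets come from Nemirovski and Yudin (1983). Hiding a coordinate in a rare response comes from Arjevani et al. (2019).

**Ingredients.** Fix smooth functions with the following properties.

- $b$ is even, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$.
- $\zeta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
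- $\pi$ is nondecreasing, equals $-2$ on $(-\infty,-3]$, and is the identity on $[-1,\infty)$.
- $\Theta$ is nondecreasing, $\Theta(\tau+1)=\Theta(\tau)+1$, $\Theta=0$ on $[-0.1,0.1]$, and $\Theta'\ge1$ on $[0.2,0.8]$.

Let $\operatorname{smin}_\eta(q)=\mathbb E\min_l(q_l+\eta\xi_l)$. Here the $\xi_l$ are independent, with a fixed smooth density supported on $[0,1]$ and of finite Fisher information. This function is smooth and lies between $\min q$ and $\min q+\eta$. Its gradient is a probability vector, whose entries we call weights. The weight of $q_l$ vanishes if $q_l\ge\min q+\eta$. Its Hessian has norm $O(1/\eta)$ in every dimension: differentiate once on the minimum and once on the density, then apply Cauchy–Schwarz to the independent centered scores.

Put $c_1=4+100\|b'\|_\infty$ and $v=(2c_1+6)\gamma$. We will choose an integer $P=P(n,\gamma)$ and then take $M$ large in terms of $n,\gamma$. Let $k=\lceil nM/P\rceil\ge2$.

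Let $a$ be smooth and nondecreasing, constant on $[1,\infty)$, and equal to $-v\log(1-x)$ wherever that expression is at most $P+4$.

Define $\Psi$ by $\Psi(\tau)=\zeta(2M\tau)$ on $[0,1)$ and $\Psi(\tau+1)=\Psi(\tau)+1$. Put $p_j=\frac14+\frac{j-1}{2M}$ for $j\in[M]$. For each $\tau$, at most one $j$ has $\Psi'(\tau-p_j)\ne0$.

**The instance.** The variable is $x=(u,y,t)\in\mathbb R^M\times\mathbb R^{Pk}\times\mathbb R^P$. Define
$$\alpha_j=a(u_j),\qquad\bar b=\frac1M\sum_jb(M\alpha_j),\qquad\tau=\operatorname{smin}_{0.1}\big((a(t_s)+s)_{s\in[P]}\big),$$
$$m_s=\operatorname{smin}_{1/k}\Big(\big(a(y_{s,l})+l/k\big)_{l\in[k]},\ \tau-s+2\Big)\qquad(s\in[P]).$$
For all other integers $s$, put $m_s=\tau-s+2$. Set
$$W_j=1+\Psi(\tau-p_j-\alpha_j)-\Theta(\tau),$$
$$g=1+\frac{c_1}M\sum_jb(M\alpha_j)W_j+\sum_{s\in\mathbb Z}b(5(\tau-s))\big(3-\pi(m_s)\big).$$

When $|\alpha_j|\le2/M$ and $M\ge40$, we have $W_j\in[0,2]$, and $W_j=1$ if $\tau$ is within $0.1$ of an integer. At most one term of the last sum is nonzero, and there $0\le3-\pi(m_s)\le5$. Thus $1\le g\le2c_1+6$.

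Draw $i_1,\dots,i_M$ independently and uniformly from $[n]$. With an absolute constant $c_2$ fixed below, and $q_-=\max\{-q,0\}$, put
$$g_i=g+\frac{c_1}M\sum_j\big(1-n\mathbf 1_{i=i_j}\big)\Psi'(\tau-p_j)\,\alpha_j\,b(M\alpha_j/n),$$
$$X=\big(1-\zeta(2\tau-2P-1)\big)\,\zeta(4\bar b-1),\qquad V=c_2v^2\Big(M\sum_j(u_j)_-^2+\sum_{s,l}(y_{s,l})_-^2\Big).$$

The components are $F_i=Xg_i+V$, and their average is $F=Xg+V$. Since $|g_i-g|=O(n^2/M)$, all $F_i$ are nonnegative for large $M$. They all vanish at $\mathbf 1$. So interpolation holds.

**Quasar-convexity.** Let $\delta h=\langle\nabla h,\mathbf 1-x\rangle$. We prove $\delta F\le-\gamma F$.

Let $N$ count the indices $j$ with $\alpha_j<-1/M$, together with the pairs $(s,l)$ with $a(y_{s,l})<-1$. These satisfy $(u_j)_->1/(vM)$ and $(y_{s,l})_->1/v$, respectively. For a coordinate $q$ we have $\delta(q_-^2)=-2q_-^2-2q_-$. Hence
$$\delta V\le-2V-2c_2vN.\tag{10}$$

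Where $X=0$, also $\nabla X=0$, and (10) suffices. Suppose $X>0$, so that $\tau<P+1$ and $\bar b>\frac14$. In the logarithmic range of $a$ we have $\delta a=v$. That range contains:

- every entry of positive weight in $\tau$;
- every $y$-entry of positive weight in $m_s$, when $|\tau-s|\le0.4$;
- every $u_j$ with $|\alpha_j|\le2/M$.

So $\delta\tau=\delta m_s=\delta\alpha_j=v$ wherever these quantities matter. In particular the steep term $\Psi$ contributes nothing to $\delta W_j$, and $\delta W_j=-v\Theta'(\tau)$.

We have $b'(M\alpha_j)\le0$ unless $j$ is counted in $N$. For the active $s$, we have $\pi'(m_s)=1$ unless $N\ge1$. Therefore $\delta X\le O(vN)$ and
$$\delta g\le v\Big[-c_1\bar b\,\Theta'(\tau)+\sum_s\Big(25\,|b'(5(\tau-s))|-b(5(\tau-s))\Big)\Big]+O(vN).$$
If $\tau$ is within $0.2$ of an integer, the bracket is at most $-1$. Otherwise it is at most $-c_1/4+25\|b'\|_\infty=-1$. Since $v\ge\gamma g$, we get $\delta(Xg)\le-\gamma Xg+O(vN)$. For a large absolute $c_2$, (10) now gives $\delta F\le-\gamma F$.

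**Smoothness.** We bound the blocks of $\nabla^2(Xg_i)$. Here $C_\gamma$ depends only on $\gamma$, and $C_*$ only on $n,\gamma,P$.

*The $uu$ block.* For fixed $\tau$ and $y$, both $g_i$ and $\bar b$ are separable in $\alpha$. Their first partial derivatives are $O(1)$, except for at most one of size $O(n)$. Their second partial derivatives are $O(M)$. For $g_i-g$ this uses that $\alpha b(M\alpha/n)$ has second derivative $O(M/n)$. So for $M\ge n^2$ their gradients have norm $O(\sqrt M)$, and the Hessian of $Xg_i$ in $\alpha$ has norm $O(M)$. Only coordinates with $|\alpha_j|\le2n/M$ contribute. There $a'\le2v$ and $a''\le4v$ for large $M$. The block therefore has norm $O(v^2M+vn)=O(\gamma^2M)$.

*The $yy$ and $uy$ blocks.* Only one $m_s$ is active, and only its entries with $a(y_{s,l})\le3$ contribute. There $a'$ and $a''$ are bounded in terms of $\gamma$ alone. The $yy$ block has norm at most $C_\gamma k$. The $uy$ block is $\nabla_uX(\nabla_yg)^{\mathsf T}$, of norm at most $C_\gamma\sqrt M$.

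*Blocks involving $t$.* The first two derivatives of $\tau$ are bounded by $C_*$. Among the indices with $|\alpha_j|\le2/M$, only $O(1)$ have $\tau-p_j-\alpha_j$ in the support of $\Psi'$. Treating $\tau$ as a variable, we get
$$|\partial_\tau g_i|\lesssim n^2,\qquad|\partial_\tau^2g_i|\lesssim n^2M,\qquad\|\nabla_\alpha\partial_\tau g_i\|\lesssim nM,\qquad\|\nabla_y\partial_\tau g_i\|\le C_\gamma k .$$
So every block involving $t$ has norm at most $C_*M$.

The Lipschitz constants of $\nabla V$ obey the same $uu$ and $yy$ bounds. Now rescale the variables by
$$(u,y,t)=\frac{\sqrt3}R\big(\sqrt M\,\tilde u,\ \sqrt{Pk}\,\tilde y,\ \sqrt P\,\tilde t\big).$$
This preserves quasar-convexity and places the minimizer at distance $R$ from $0$. Since $k\le2nM/P$, the smoothness constant becomes at most
$$R^{-2}\Big(O(\gamma^2M^2)+12C_\gamma n^2M^2/P+C_*M^{3/2}\Big).$$
Choose $P\ge C_\gamma n^2/\gamma^2$. For large $M$, this bound is at most $c_3\gamma^2M^2/R^2$ with $c_3$ absolute. Take
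$$f_i=2\epsilon F_i,\qquad M=\Big\lfloor\frac R\gamma\sqrt{\frac L{2c_3\epsilon}}\Big\rfloor .$$
For small $\epsilon$, $M$ is large enough and every $f_i$ is $L$-smooth.

**Revealing the chain.** Order the chain coordinates as $y_{1,1},\dots,y_{1,k},t_1,y_{2,1},\dots,t_P$. Suppose they vanish from some position onward, and that this position has index $s$. We claim that the partial derivatives of $F_i$ at all later positions vanish.

Since $t_s=0$, we have $\tau\le s+0.1$. For $s'>s$, the coordinate $t_{s'}$ has weight zero in $\tau$, and $m_{s'}$ is inactive. This proves the claim if the position is $t_s$.

Suppose the position is $y_{s,l}$. The coordinates $y_{s,l'}$ with $l'>l$ have weight zero in $m_s$. If $t_s$ has positive weight in $\tau$, then $|\tau-s|\le0.1$. In that range $F_i$ depends on $\tau$ only through the last entry of $m_s$. This entry is at least $1.9$, while the entry of $y_{s,k}=0$ equals $1$, so its weight is zero. The claim follows.

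Thus the revealed prefix grows by at most one per evaluation. After $nM/64$ evaluations, $t_P$ is unrevealed, and the output has $\tau\le P+0.1$.

**Revealing the other coordinates.** At $u_j=0$,
$$\partial_{u_j}F_i=-\frac{c_1vn}M\,X\,\Psi'(\tau-p_j)\,\mathbf 1_{i=i_j},$$
and the rest of the response does not depend on $i_j$.

Say that a query *tests* $j$ if $u_j$ is unrevealed and $\Psi'(\tau-p_j)\ne0$. Each query tests at most one index. Condition on the method's random seed and on all $i_{j'}$ with $j'\ne j$. Until $u_j$ is revealed, the queries follow a sequence that does not depend on $i_j$. So $u_j$ is revealed within its first $\lfloor n/16\rfloor$ tests with probability at most $1/16$.

By Markov's inequality, with probability at least $3/4$, at most $M/4$ coordinates are revealed so early. Within $nM/64$ evaluations, at most $M/4$ indices receive more than $n/16$ tests.

On this event at least half of the output coordinates $u_j$ vanish. Then $\bar b\ge\frac12$, $X=1$ and $f\ge2\epsilon$. Averaging over $i_1,\dots,i_M$ gives a fixed instance on which the method fails with probability at least $3/4$. ∎
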